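# Age-Dependent Server Selection with Random Arrivals: Exact Age of Information Distribution and the Limits of Closed Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time non-preemptive status update system with random arrivals, a one-packet overwrite buffer, and $J$ servers used one at a time. Thresholds on the age of information (AoI) decide whether to wait and which server to use. A finite-state Markovian phase process drives arrivals and services, so neither has to be of renewal type. Assuming a unique steady state, we characterize the AoI distribution by a linear differential system with reflected arguments. Repeated reflection in the thresholds generates a set $\Gamma$. When $\Gamma$ is finite, as it is for integer thresholds, the system becomes a finite-dimensional boundary value problem.

We then prove that this solution is the best possible in two respects, already for Poisson arrivals of rate $\lambda$, exponential servers and no waiting. First, take two servers with rates $\mu_1\ne\mu_2$ such that $(\lambda+\mu_1)/(\mu_2-\mu_1)$ is not an integer. Below the threshold, the AoI density cannot be built from algebraic operations, integrals and solutions of linear differential equations of order at most three, while order four suffices. In particular, no finite multi-regime absorbing Markov chain represents it. Second, for increasing service rates and all but countably many time scales, the density fails to be smooth exactly at the positive points of the closure of $\Gamma$. With four servers, these points can fill the whole interval below the largest threshold.

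## I. Introduction

The age of information (AoI) at a remote monitor is the time since its freshest received packet was generated [1], [2]. When the controller ignores the age, finite-state systems can be analyzed by linear algebra, using stochastic hybrid systems (SHS) [3] or absorbing Markov chains (AMC) [4]. Policies that react to the age are harder to analyze, since the quantity being measured then drives the dynamics.

Akar, Cosandal and Ulukus [5] introduced the discrete-time multi-regime AMC (MR-AMC) for such policies. Their source waits while the AoI is small and otherwise picks a server by comparing the AoI with thresholds. The resulting distribution has two convenient features: its regimes are delimited by the thresholds, and it is given by matrix powers within each regime. They name random arrivals, continuous time and non-renewal service as future directions.

Their analysis uses the generate-at-will (GAW) assumption, under which every transmission begins with a packet of age zero. With random arrivals and a buffer, a packet has already aged when its transmission begins. This age influences the next server choice, which influences the age of a later packet, and so on. A recent paper [6] treats a two-server system of this type by solving Fredholm integral equations numerically. This raises the question of what form the exact distribution has, and whether a larger MR-AMC could produce it.

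We answer this question in continuous time. Our contributions are as follows.

- **Exact solution (Theorems 1 and 2).** We allow any number of servers, a waiting threshold, and Markovian non-renewal arrivals and services with a unique steady state. We obtain a differential system that determines the AoI distribution and the transmission costs. It reduces to an ordinary boundary value problem whenever the reflection set $\Gamma$ is finite, and we decide finiteness completely for up to three positive thresholds.
- **No closed form (Theorem 3).** Consider Poisson arrivals, two exponential servers with different rates, and no waiting. Outside an explicit null set of rates, the density below the threshold requires a differential equation of order four. Matrix exponentials cannot express it, even together with integrals and Bessel, Gauss hypergeometric or Mathieu functions.
- **The true regimes (Theorem 4).** Consider Poisson arrivals, exponential servers with increasing rates, and no waiting. For all but countably many time scales, the singular points of the density form the closure of $\Gamma$. Three servers can then need arbitrarily many regimes, and four can need infinitely many.

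Section II reviews related work and Section III gives preliminaries. Section IV studies $\Gamma$. Sections V and VI present the system model and its solution, and Section VII states the impossibility results. Examples and conclusions follow in Sections VIII and IX. The proofs are in the appendices.

## II. Related Work

Optimal server selection for GAW sources is studied in [8], [9]. Continuous-time multi-regime chains appear in [7]. The overwrite buffer with age-agnostic control is analyzed in [10]–[12], and we use the level-crossing view of the AoI distribution from [11]. An SHS framework with rates polynomial in the ages is developed in [13].

The work closest to ours is [6]. It considers two servers with Poisson arrivals and phase-type service, and it solves the integral equations by a midpoint Nyström method. It lists more servers, non-Poisson arrivals and Markov-modulated service as open. Theorem 2 covers these three extensions for the model of Section V. We know of no counterpart of Theorems 3 and 4 in the AoI literature.

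Several of our tools come from other fields. Removing a reflected argument by doubling the dimension is classical [14], and a related reduction is used for timed automata in [15]. The rotation argument in Theorem 1 is of Fine–Wilf type [16]. The propagation of derivative jumps is familiar from delay equations [17]. Solvability by equations of lower order was studied by Singer [19]. We compute a Galois group from an irregular singularity in the manner of Katz [20], and we treat a forcing term by a descent similar to that of Davenport and Singer [21]. Galois methods have also been used to rule out closed forms for walks in the quarter plane [23].

## III. Preliminaries

### A. Notation

Bold capitals are matrices, bold lowercase letters are vectors, and $\mathbf 1$ is a column of ones. We write $(f*g)(t)=\int_0^t f(t-y)g(y)\,dy$. An *exponential polynomial* is a finite sum of terms $ct^me^{\alpha t}$. It is an *exponential sum* if every $m$ is zero. *Smooth* means $C^\infty$.

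### B. Closed Forms

All fields below consist of meromorphic functions on a complex disc, contain $\mathbb C$, and are closed under differentiation. The disc may be shrunk when needed.

A function has a *closed form* on a real interval if, on some subinterval, it agrees with an element of a field obtained from $\mathbb C$ by finitely many steps of the following kinds:

1. adjoin an element algebraic over the current field;
2. adjoin an antiderivative of an element of the current field;
3. adjoin a solution, with its derivatives, of a homogeneous linear differential equation of order at most three over the current field.

This class contains all elementary functions and their iterated integrals. It also contains the Bessel, Airy, Kummer, Gauss hypergeometric and Mathieu functions, evaluated at any closed-form argument. A continuous-time MR-AMC with finitely many states and regimes gives an exponential polynomial in each regime, which is a closed form.

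### C. Results Used Without Proof

The Picard–Vessiot (PV) extension $E$ of a linear differential system over a field $K$ is generated by the entries of a fundamental matrix. Its Galois group $\mathcal G=\mathrm{Gal}(E/K)$ consists of the automorphisms that fix $K$ and commute with differentiation. It is a linear algebraic group acting on the solution space, and $\mathcal G^\circ$ denotes its identity component.

**(F1)** [18, Ch. 1] The fixed field of $\mathcal G$ is $K$, and elements fixed by $\mathcal G^\circ$ are algebraic over $K$. If $K\subseteq K'\subseteq E$ and $K'/K$ is PV, restriction maps $\mathcal G$ onto $\mathrm{Gal}(K'/K)$ with kernel $\mathrm{Gal}(E/K')$. Composita of PV extensions are PV. Finite Galois extensions and adjunctions of an antiderivative are PV, with groups of dimension at most one.

**(F2)** [18, Ch. 3] Suppose that a $4\times4$ system over $\mathbb C(\zeta)$, after a change of basis over $\mathbb C(\zeta^{1/4})$, takes the form
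$$\zeta\,\frac{d\boldsymbol\phi}{d\zeta}=\big(\zeta^{1/4}\boldsymbol\Omega+O(1)\big)\boldsymbol\phi\qquad(\zeta\to\infty),$$
where $\boldsymbol\Omega$ has eigenvalues $c,ic,-c,-ic$ with $c\ne0$. Then, in a suitable basis of solutions, $\mathcal G$ contains the *exponential torus* $\{\mathrm{diag}(s_1,s_2,s_1^{-1},s_2^{-1})\}$. It also contains the *formal monodromy*, which shifts the four coordinate lines cyclically.

**(F3)** (Ritt [22]) A quotient of two exponential sums that is entire is an exponential sum.

## IV. The Reflection Set of the Thresholds

Let $\Theta$ be a finite nonempty set of positive numbers with maximum $\tau$. Its *reflection set* $\Gamma\subseteq[0,\tau]$ is the smallest set that contains $0$ and satisfies
$$u\in\Gamma,\quad \theta\in\Theta,\quad u\le\theta\quad\Longrightarrow\quad\theta-u\in\Gamma .$$
The *depth* of $u\in\Gamma$ is the least number of reflections needed to reach $u$ from $0$. The points of depth one are the elements of $\Theta$.

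**Theorem 1.**

(a) *If the differences $\tau-\theta$, $\theta\in\Theta$, are integer multiples of one number, then $\Gamma$ is finite. This holds for rational thresholds and whenever $|\Theta|\le2$.*

(b) *For $\Theta=\{\theta_1<\theta_2<\theta_3\}$, the set $\Gamma$ is infinite if and only if*
$$\theta_1+\theta_2\ge\theta_3\quad\text{and}\quad\frac{\theta_3-\theta_1}{\theta_3-\theta_2}\notin\mathbb Q .$$
*In that case $\Gamma$ is dense in $[0,\theta_3]$.*

The proof is in Appendix A.

## V. System Model

Packets are timestamped on arrival and enter a one-packet buffer, overwriting any packet waiting there. At most one transmission is in progress, and it is never preempted. The AoI $\Delta$ grows at unit rate and drops to the age of the delivered packet at each completion.

The policy is the continuous-time version of that in [5]. Fix
$$0\le\tau_1\le\tau_2<\dots<\tau_J=\tau,\qquad \tau>0,\qquad \tau_{J+1}=\infty .$$
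A transmission starts as soon as none is in progress, the buffer is occupied, and $\Delta\ge\tau_1$. The packet then leaves the buffer. It goes to server $1$ if $\Delta\le\tau_2$, and to server $j\ge2$ if $\tau_j<\Delta\le\tau_{j+1}$. From now on, $\Gamma$ is the reflection set of the positive thresholds.

Arrivals and services are driven by a phase $m\in\{1,\dots,M\}$. The *mode* is $(j,m)$, where $j=0$ means idle and $j\ge1$ means that server $j$ is busy. There are $L=(J+1)M$ modes. The dynamics are given by the following $M\times M$ matrices:

- $\mathbf R_j$ contains the rates of phase transitions accompanied by an arrival.
- $\mathbf S_j$, for $j\ge1$, contains the rates of those accompanied by a completion.
- $\mathbf T_j$ contains the remaining rates. Its diagonal makes the rows of $\mathbf T_0+\mathbf R_0$ and of $\mathbf T_j+\mathbf R_j+\mathbf S_j$ sum to zero.
- $\mathbf U_j$, for $j\ge1$, is a stochastic matrix applied to the phase when server $j$ starts.

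This includes Markovian arrival processes, phase-type and Markov-modulated service, and dependence between arrivals and servers.

Let $W$ be the age of a packet when its transmission starts. The pairs ($W$, mode) at successive starts form a Markov chain. We make two assumptions.

**(A1)** The matrices $\mathbf T_0$ and $\mathbf T_j+\mathbf R_j$, $j\ge1$, are nonsingular. Thus every idle period and every transmission ends.

**(A2)** The chain at transmission starts has exactly one stationary distribution.

For example, (A2) holds for Poisson arrivals and independent phase-type service times. From every state, with probability bounded away from zero, the next transmission then starts afresh on server $J$ with $W=0$.

We seek the stationary AoI density $p_\Delta$ and the rates $\nu_j$ at which the servers are selected. They give the AoI cost $\int f(t)p_\Delta(t)\,dt$ for any penalty $f$, and the transmission cost $\sum_jc_j\nu_j$ for any prices $c_j$.

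## VI. Analytical Model

Index the blocks by $0,\dots,J$ and define
$$\mathbf T=\begin{pmatrix}\mathbf T_0&&&\\ \mathbf S_1&\mathbf T_1&&\\ \vdots&&\ddots&\\ \mathbf S_J&&&\mathbf T_J\end{pmatrix},\qquad
\begin{aligned}\mathbf R&=\mathrm{diag}(\mathbf R_0,\dots,\mathbf R_J),\qquad \mathbf Q=\mathbf T+\mathbf R,\\ \mathbf N&=-\mathrm{diag}\big(\mathbf 0,(\mathbf T_1+\mathbf R_1)^{-1},\dots,(\mathbf T_J+\mathbf R_J)^{-1}\big).\end{aligned}\tag{1}$$
Let $\mathbf B_j$ have the block $\mathbf S_i\mathbf U_j$ in position $(i,j)$ for each $i\ge1$. Let $\mathbf C_j$ have the block $\mathbf U_j$ in position $(0,j)$. Their other blocks are zero. They describe a start on server $j$ at a completion and from idleness, respectively. Let $\mathbf h$ be the indicator column of the idle modes.

The row vector $\mathbf g(w)$ lists the stationary probabilities that a transmission starts with $W\le w$ in each mode. Put $\boldsymbol\kappa=\mathbf g(\infty)$. With auxiliary row vectors $\mathbf x$ and $\mathbf y$, consider the following system on $[0,\infty)$:
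$$\mathbf x'(w)=\mathbf x(w)\mathbf Q+\mathbf g(w),\qquad \mathbf y'(w)=\mathbf y(w)\mathbf T+\mathbf g(w),\tag{2}$$
$$\mathbf g'(w)=\sum_{j=1}^J\big[\mathbf x(\tau_{j+1}-w)-\mathbf x(\tau_j-w)\big]\mathbf Re^{\mathbf Tw}\mathbf B_j+\mathbf x'(\tau_1-w)\mathbf Re^{\mathbf Tw}\mathbf C_1,\tag{3}$$
$$\mathbf x(0)=\mathbf y(0)=\mathbf 0,\qquad \mathbf g(0)=\sum_{j=1}^J\big[\mathbf y(\tau_{j+1})-\mathbf y(\tau_j)\big]\mathbf R\mathbf C_j,\tag{4}$$
$$\boldsymbol\kappa=\mathbf g(\tau)+\boldsymbol\kappa\mathbf N\mathbf Re^{\mathbf T\tau}(-\mathbf T)^{-1}\mathbf B_J,\qquad \boldsymbol\kappa\mathbf 1=1.\tag{5}$$
Equation (3) is imposed for $w>0$, $w\ne\tau_1$. All functions vanish at negative arguments. The symbols $\mathbf x(\infty)$ and $\mathbf y(\infty)$ stand for $\boldsymbol\kappa\mathbf N$ and $\boldsymbol\kappa(-\mathbf T)^{-1}$.

Given a solution, define a continuous $\mathbf z$ on $[\tau_1,\infty)$ by
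$$\mathbf z(\tau_1)=(\mathbf x'-\mathbf y')(\tau_1)\,\mathbf C_1,\qquad \mathbf z'=\mathbf z\mathbf Q+(\mathbf x'-\mathbf y')\mathbf B_j+\mathbf y'\mathbf R\mathbf C_j\ \text{ on }(\tau_j,\tau_{j+1}).\tag{6}$$

**Theorem 2.** *Assume (A1) and (A2).*

(a) *For any thresholds, (2)–(5) has exactly one continuous, piecewise $C^1$ solution. Its component $\mathbf g$ is the stationary distribution at transmission starts.*

(b) *With $\eta$ the normalizing constant,*
$$p_\Delta(t)=\begin{cases}\eta\,\mathbf x'(t)\mathbf h,&t<\tau_1,\\ \eta\,\big[\mathbf y'(t)\mathbf h+\mathbf z(t)(\mathbf 1-\mathbf h)\big],&t>\tau_1.\end{cases}\tag{7}$$
*This is an exponential polynomial for $t>\tau$. Moreover, $\nu_j=\eta\kappa_j$, where $\kappa_j$ is the sum of block $j$ of $\boldsymbol\kappa$.*

(c) *If $\Gamma=\{0=t_0<\dots<t_n=\tau\}$ is finite, then (2)–(5) is equivalent to the linear boundary value problem of dimension $(6n+1)L$ constructed below. On each interval $(t_{k-1},t_k)$, the density agrees with an entire function.*

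The proof is in Appendix B. For the construction in (c), put $\ell_k=t_k-t_{k-1}$ and
$$\mathbf v_k(s)=(\mathbf g,\mathbf x,\mathbf y)(t_{k-1}+s\ell_k),\qquad \bar{\mathbf v}_k(s)=(\mathbf g,\mathbf x,\mathbf y)(t_k-s\ell_k),\qquad 0\le s\le\tfrac12 .\tag{8}$$
If $t_m$ is a threshold, reflection in it reverses the list $t_0,\dots,t_m$. Hence, for $k\le m$ and $k'=m+1-k$,
$$t_m-(t_{k-1}+s\ell_k)=t_{k'}-s\ell_{k'}.\tag{9}$$
So this reflection exchanges $\mathbf v_k$ and $\bar{\mathbf v}_{k'}$ at the same value of $s$. For $k>m$ its terms in (3) vanish. After $\mathbf x'$ in (3) is replaced by $\mathbf x\mathbf Q+\mathbf g$, the vector $\mathbf v=(\boldsymbol\kappa,\mathbf v_1,\bar{\mathbf v}_1,\dots,\mathbf v_n,\bar{\mathbf v}_n)$ therefore satisfies
$$\mathbf v'(s)=\mathbf v(s)\mathbf A(s),\tag{10}$$
where the entries of $\mathbf A(s)$ are exponential polynomials read off from (2) and (3). The boundary conditions are (4), (5) and
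$$\mathbf v_k(\tfrac12)=\bar{\mathbf v}_k(\tfrac12)\quad(k\le n),\qquad \bar{\mathbf v}_k(0)=\mathbf v_{k+1}(0)\quad(k<n).\tag{11}$$

If $\mathbf A(s)=\sum_m\mathbf A_ms^m$, then $\mathbf v(s)=\mathbf v(0)\sum_m\boldsymbol\Phi_ms^m$, where
$$\boldsymbol\Phi_0=\mathbf I,\qquad (m+1)\boldsymbol\Phi_{m+1}=\sum_{l=0}^m\boldsymbol\Phi_l\mathbf A_{m-l}.$$
This series converges for every $s$. The boundary conditions then form one finite linear system for $\mathbf v(0)$, and the age is never discretized.

## VII. Limits of Closed-Form and Finite-Regime Analysis

In this section the arrivals are Poisson with rate $\lambda$, server $j$ is exponential with rate $\mu_j$, $J\ge2$, and $0=\tau_1<\tau_2$. We call this the *exponential system*.

Let $G_j$ be the entry of $\mathbf g$ for server $j$. Put $F_i=G_1+\dots+G_i$, $f_j(y)=\mu_je^{-\mu_jy}$ and $a_j=\lambda+\mu_j$. By (2), the entry of $\mathbf x$ for server $j$ is $(G_j*f_j)/\mu_j$. Summing the first $i$ server entries of (3) gives, for $w>0$,
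$$e^{\lambda w}F_i'(w)=\lambda\int_w^\infty\sum_{j=1}^Jf_j(y)\,G_j(\tau_{i+1}-y)\,dy\qquad(i<J),\tag{12}$$
$$F_J(w)=1-\sum_{j=1}^J\frac{\lambda\kappa_j}{a_j}e^{-a_jw}.\tag{13}$$

Let $\varphi_j$ be the density of the maximum of independent exponentials with rates $\mu_j$ and $\lambda$. It is an exponential sum with $\varphi_j(0)=0$. The next start needs both a completion and an arrival, so the AoI at that start has distribution function $H=\sum_jG_j*\varphi_j$. The part that selects server $j$ is
$$H_j(t)=H(\min\{t,\tau_{j+1}\})-H(\min\{t,\tau_j\}).$$
The AoI just after a delivery has distribution function $\sum_jG_j*f_j$, and the AoI just before the next delivery has $\sum_jH_j*f_j$. Counting passages through $t$ gives
$$p_\Delta=\eta\sum_{j=1}^J(G_j-H_j)*f_j .\tag{14}$$

The first result concerns the form of the density within a regime.

**Theorem 3.** *Consider the exponential system with $J=2$, any threshold $\tau>0$, rates $\mu_1\ne\mu_2$, and*
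$$\frac{\lambda+\mu_1}{\mu_2-\mu_1}\notin\mathbb Z .$$
*Then neither $p_\Delta(t)$ nor $\Pr(\Delta>t)$ has a closed form on any subinterval of $(0,\tau)$. In particular, no MR-AMC with finitely many states and regimes yields this distribution. Both functions become expressible if order four is allowed in step 3 of Section III-B.*

The proof is in Appendix C. The second result identifies the regimes.

**Theorem 4.** *Consider the exponential system with $\mu_1<\dots<\mu_J$.*

(a) *Suppose $\mu_J\tau\le1$. Then $p_\Delta$ is smooth in a neighborhood of $t>0$ if and only if $t$ is not in the closure of $\Gamma$. At each positive threshold, its second derivative has a nonzero jump. At each point of depth $r\ge2$, its derivative of order $2r+1$ has a nonzero jump.*

(b) *Without the bound on $\mu_J\tau$, the same conclusions hold for the rates $\rho\lambda,\rho\mu_1,\dots,\rho\mu_J$, for all $\rho>0$ outside a countable set.*

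The proof is in Appendix D. Theorems 2 and 4 together give an exact criterion. For thresholds with $0=\tau_1<\tau_2$, the AoI density is smooth outside a finite set for every system satisfying (A1) and (A2) if and only if $\Gamma$ is finite.

## VIII. Examples

All examples concern the exponential system with increasing service rates.

*Two servers.* Let $\lambda=1$ and $(\mu_1,\mu_2)=(2,4)$. Here $\Gamma=\{0,\tau\}$, so Theorem 2(c) applies with $n=1$. The ratio in Theorem 3 is $3/2$. For every $\tau$, the density is an exponential polynomial above $\tau$ and has no closed form below it.

*Three servers.* Let $\mu_3\tau_3\le1$. For $(\tau_2,\tau_3)=(20,50)$ we get $\Gamma=\{0,20,30,50\}$. The fifth derivative of the density jumps at age $30$, although the policy never tests that age. For $(\tau_2,\tau_3)=(n-1,n)$ with $n\ge2$, we get $\Gamma=\{0,1,\dots,n\}$. Two thresholds then create $n+1$ regimes, counting the unbounded one.

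*Four servers.* Let $(\tau_2,\tau_3,\tau_4)=(1,\sqrt2,2)$, $\mu_j=j/10$, and let $\lambda$ be arbitrary. By Theorems 1 and 4, the density is smooth on no subinterval of $(0,2)$. The same happens on $(0,\tau_4)$ for almost every triple with $\tau_4\le\tau_2+\tau_3$ and $\mu_4\tau_4\le1$.

## IX. Conclusions

We obtained the exact AoI distribution for threshold-based server selection with buffered Markovian arrivals and non-renewal Markovian service, assuming a unique steady state. Both convenient features of the GAW solution are lost, already in the exponential system. Matrix exponentials give way to a differential equation of order four, and the thresholds give way to their reflection set, which may be dense.

Several questions remain open. Theorem 3 does not cover integer values of $(\lambda+\mu_1)/(\mu_2-\mu_1)$. It also concerns the distribution as a function of age, and does not decide whether the mean AoI has a closed form in the system parameters. Finally, we have evaluated threshold policies and have not addressed their optimality under random arrivals.

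## Appendix A: Proof of Theorem 1

Let $\Lambda$ be the set of points reachable from $0$, without leaving $[0,\tau]$, by steps $\pm d$ with $d=\tau-\theta$ and $\theta\in\Theta$. We claim that $\Gamma=\Lambda\cup(\tau-\Lambda)$.

We have $u+d=\tau-(\theta-u)$ for $u\le\theta$, and $u-d=\theta-(\tau-u)$ for $u\ge d$. Each admissible step is thus a composition of two reflections, so $\Lambda\cup(\tau-\Lambda)\subseteq\Gamma$. The same identities show that every reflection maps $\Lambda$ into $\tau-\Lambda$, and $\tau-\Lambda$ into $\Lambda$, wherever it is defined. This proves the claim, and (a) follows.

For (b), put $a=\theta_3-\theta_2$ and $b=\theta_3-\theta_1$. By (a), we may assume that $b/a$ is irrational. The condition $\theta_1+\theta_2\ge\theta_3$ is equivalent to $a+b\le\tau$.

Suppose $a+b\le\tau$. On $[0,a+b)$, add $a$ when $u<b$ and subtract $b$ otherwise. This is an irrational rotation made of admissible steps, so $\Lambda$ is dense in $[0,a+b]$. Adding multiples of $a$ shows that it is dense in $[0,\tau]$.

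Suppose $a+b>\tau$. Then $[0,\tau]$ embeds as a proper closed arc of the circle $\mathbb R/(a+b)\mathbb Z$, on which every step is a rotation by $\pm a$. Both half-orbits of $0$ are dense, so each leaves the arc after finitely many steps. Hence $\Lambda$ is finite. ∎

## Appendix B: Proof of Theorem 2

**One cycle.** A cycle runs from one transmission start to the next. Its *level* is the current age of the packet that started it, so the level begins at $W$. The level equals the AoI once that packet has been delivered.

Let the initial state of a cycle have an arbitrary distribution $\mathbf g$ with total vector $\boldsymbol\kappa$. The solutions of (2) with zero initial values satisfy
$$\mathbf x'(t)=\int_{[0,t]}\mathbf g(dw)\,e^{\mathbf Q(t-w)},\qquad \mathbf y'(t)=\int_{[0,t]}\mathbf g(dw)\,e^{\mathbf T(t-w)}.\tag{15}$$
The buffer is empty when the cycle begins, and no transmission can start while it is empty. So the entries of $\mathbf y'(t)$ are the probabilities of reaching level $t$ in each mode with an empty buffer.

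The entries of $\mathbf x'(t)$ give the same probabilities without the condition on the buffer, provided that the mode is busy or $t\le\tau_1$. In both cases the cycle cannot have ended earlier. By (A1), $\int_0^\infty\mathbf y'=\boldsymbol\kappa(-\mathbf T)^{-1}$, and the busy entries of $\int_0^\infty\mathbf x'$ are those of $\boldsymbol\kappa\mathbf N$.

Almost surely, the cycle ends in exactly one of three ways.

1. *A completion above level $\tau_1$ finds the buffer occupied.* The density for a last arrival at level $u$, followed by completion $w$ time units later and a start on server $j$, is $\mathbf x'(u)\mathbf Re^{\mathbf Tw}\mathbf B_j$ on $\tau_j<u+w\le\tau_{j+1}$. The idle entries of $\mathbf x'$ do not contribute, because the idle rows of $\mathbf Re^{\mathbf Tw}\mathbf B_j$ vanish. The new packet has age $w$. Integration over $u$ gives the sum in (3).
2. *Level $\tau_1$ is reached while the system is idle and the buffer is occupied.* The new packet has age $w$ if the last arrival occurred at level $\tau_1-w$. This gives the last term of (3).
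3. *The first arrival occurs above level $\tau_1$ and finds the system idle.* The new packet has age zero. Integrating $\mathbf y'(t)\mathbf R\mathbf C_j$ over $(\tau_j,\tau_{j+1}]$ and summing over $j$ gives the sum in (4).

Thus the right sides of (3) and (4) are the density and the atom of the distribution at the next start. For $w>\tau$, (3) reads $\mathbf g'(w)=\boldsymbol\kappa\mathbf N\mathbf Re^{\mathbf Tw}\mathbf B_J$. Hence the first equation in (5) says that $\mathbf g(\infty)=\boldsymbol\kappa$. The stationary distribution therefore solves (2)–(5).

**Uniqueness.** Any real solution defines a finite signed measure $\pi$ with atom $\mathbf g(0)$ and density $\mathbf g'$. It is carried by the busy modes, since $\mathbf B_j$ and $\mathbf C_j$ have zero idle columns. By (5), its total vector is $\boldsymbol\kappa$ and its mass is one.

The computation above is linear, so $\pi P=\pi$, where $P$ is the transition kernel between starts. It follows that $\pi^+\le\pi^+P$. The two sides have equal mass, so $\pi^+$ is invariant, and then so is $\pi^-$. By (A2), $\pi$ is the stationary distribution. This proves (a).

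**The density.** The mean cycle length $\eta^{-1}$ is finite by (A1). The AoI has unit slope between deliveries, so $p_\Delta(t)$ is $\eta$ times the mean number of passages through $t$ per cycle.

While the system is idle, the AoI equals the level. Idle passages therefore contribute $\mathbf x'(t)\mathbf h$ for $t<\tau_1$. For $t>\tau_1$, idleness requires an empty buffer, and they contribute $\mathbf y'(t)\mathbf h$.

By stationarity, busy passages may be counted in the following cycle. By the three cases above, the AoI and the mode at the start of that cycle have an atom $(\mathbf x'-\mathbf y')(\tau_1)\mathbf C_1$ at $\tau_1$. On $(\tau_j,\tau_{j+1})$ they have density $(\mathbf x'-\mathbf y')\mathbf B_j+\mathbf y'\mathbf R\mathbf C_j$. A transmission begun at AoI $u\le t$ is still running at AoI $t$ with probability vector $e^{\mathbf Q(t-u)}(\mathbf 1-\mathbf h)$. Integrating over $u$ and using (6) gives $\mathbf z(t)(\mathbf 1-\mathbf h)$. This proves (7).

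For $t>\tau$, the function $\mathbf g$ is an exponential polynomial, and hence so are $\mathbf x$, $\mathbf y$ and $\mathbf z$. Starts occur at rate $\eta$, so $\nu_j=\eta\kappa_j$. This proves (b).

**Finite $\Gamma$.** By (8) and (9), a solution of (2)–(5) solves the boundary value problem. Conversely, (11) joins the pieces of any solution of that problem into a continuous solution on $[0,\tau]$, which (2) and (3) extend uniquely beyond $\tau$. The coefficients of (10) are entire, so its solutions are entire. Equations (6) and (7) transfer this property to $p_\Delta$ on each $(t_{k-1},t_k)$. ∎

## Appendix C: Proof of Theorem 3

Put $\varepsilon=\mu_2-\mu_1$. We show that a closed form for $p_\Delta$ would force $G_1$ to be an exponential sum, and then that this is impossible.

### Step 1: A system of order four

Differentiating (12) on $(0,\tau)$ gives
$$G_1''(w)+\lambda G_1'(w)=-\lambda\sum_{j=1}^2\mu_je^{-a_jw}G_j(\tau-w),\qquad G_2=F_2-G_1 .\tag{16}$$
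Set $U(w)=e^{\lambda w/2}G_1(w)$ and $V(w)=e^{-\lambda w/2}G_1(\tau-w)$. Apply (16) at $w$ and at $\tau-w$. This shows that $(U,V)$ solves an inhomogeneous version of
$$U''=\tfrac{\lambda^2}{4}U+\beta V,\qquad V''=\tfrac{\lambda^2}{4}V+\gamma U,\tag{17}$$
where
$$\beta(w)=\lambda(f_2-f_1)(w),\qquad \gamma(w)=\lambda e^{-\lambda\tau}(f_2-f_1)(\tau-w).$$
By (13), the forcing terms are exponential sums in the field
$$K_0=\mathbb C\big(e^{\lambda w/2},e^{\mu_1w},e^{\mu_2w}\big).$$
Hence $G_1$ extends from $(0,\tau)$ to an entire function.

Eliminating $V$ from (17) gives a scalar equation of order four. Variation of constants expresses $G_1$ through its solutions and antiderivatives. Together with (14), this proves the last sentence of the theorem.

Put $\zeta=e^{\varepsilon w}$ and $\boldsymbol\phi=(U,\,U',\,e^{-\mu_1w}V,\,e^{-\mu_1w}V')^{\mathsf T}$. Then (17) becomes a system over $\mathbb C(\zeta)$:
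$$\boldsymbol\phi'=\begin{pmatrix}0&1&0&0\\ \lambda^2/4&0&\lambda(\mu_2\zeta^{-1}-\mu_1)&0\\ 0&0&-\mu_1&1\\ \lambda(\mu_2e^{-a_2\tau}\zeta-\mu_1e^{-a_1\tau})&0&\lambda^2/4&-\mu_1\end{pmatrix}\boldsymbol\phi .\tag{18}$$
Let $E$ be its PV extension, generated by entire functions of $w$, and let $\mathcal G$ be its Galois group.

### Step 2: The group $\mathcal G$ contains $\mathrm{Sp}_4(\mathbb C)$

For two solutions $(U_1,V_1)$ and $(U_2,V_2)$ of (17), write $U\wedge V=U_1V_2-V_1U_2$, and similarly for derivatives. By (17), $\omega=U'\wedge V-U\wedge V'$ is constant in $w$. It is a nondegenerate alternating form on the solution space.

The function $e^{-\mu_1w}\omega$ is a sum of signed $2\times2$ minors of $(\boldsymbol\phi_1,\boldsymbol\phi_2)$. Thus $e^{-\mu_1w}\in E$. Each $\sigma\in\mathcal G$ multiplies this exponential by a constant $\chi(\sigma)$, and therefore
$$\omega(\sigma\boldsymbol\phi_1,\sigma\boldsymbol\phi_2)=\chi(\sigma)\,\omega(\boldsymbol\phi_1,\boldsymbol\phi_2).$$
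So $\mathcal G$ lies in the group $\mathrm{GSp}_4$ of symplectic similitudes.

Substitute $\boldsymbol\phi=\mathrm{diag}(1,\zeta^{1/4},\zeta^{1/2},\zeta^{3/4})\tilde{\boldsymbol\phi}$ in (18) and use $d/dw=\varepsilon\zeta\,d/d\zeta$. The result has the form in (F2). The matrix $\boldsymbol\Omega$ is a weighted cyclic shift whose weights have product $-\lambda^2\mu_1\mu_2e^{-a_2\tau}/\varepsilon^4\ne0$. Hence $\mathcal G$ contains a two-dimensional torus with weights $e_1,e_2,-e_1,-e_2$, and an element that rotates these weights by a quarter turn.

On this torus $\chi^2=\det=1$, so $\chi=1$ by connectedness. It is therefore a maximal torus of $\mathrm{Sp}_4$. The Lie algebra of $\mathcal G$ is stable under it, and so is spanned by diagonal matrices and root spaces. The roots are the long roots $\pm2e_1,\pm2e_2$ and the short roots $\pm e_1\pm e_2$. The quarter turn permutes the short roots transitively, and their root spaces generate $\mathfrak{sp}_4$. It thus suffices to show that a short root occurs.

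Suppose none occurs. Then $\mathcal G^\circ$ preserves the plane spanned by the solutions $\boldsymbol\phi_1,\boldsymbol\phi_2$ of weights $\pm e_1$. The form $\omega$ pairs only opposite weights, so it is nonzero on this plane. Hence $\mathcal G^\circ$ acts on the plane with determinant $\chi$.

Consequently, $e^{\mu_1w}$ times any $2\times2$ minor of $(\boldsymbol\phi_1,\boldsymbol\phi_2)$ is fixed by $\mathcal G^\circ$. By (F1), it is algebraic over $\mathbb C(\zeta)$.

An entire function algebraic over $\mathbb C(\zeta)$ is an exponential sum with real exponents. Indeed, its translates by multiples of $2\pi i/\varepsilon$ are roots of one polynomial, so it has a period $2\pi im/\varepsilon$ for some $m\ge1$. It is then a holomorphic algebraic function of $e^{\varepsilon w/m}\in\mathbb C\setminus\{0\}$, that is, a Laurent polynomial.

It follows that
$$A=U\wedge U',\qquad B=V\wedge V',\qquad X=U\wedge V$$
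are exponential sums with real exponents. Differentiation using (17) gives
$$A'=\beta X,\qquad B'=-\gamma X,\qquad X'''-\lambda^2X'=2(\beta B-\gamma A).\tag{19}$$

We have $A\not\equiv0$. Otherwise $U_1,U_2$ would be dependent, and so would the two solutions, since $U$ determines $V$. We also have $X\not\equiv0$. Otherwise $A$ and $B$ would be constants with $\beta B=\gamma A$. This forces $A=0$, because $\beta$ has only negative exponents and $\gamma$ only positive ones.

Write $\deg$ for the largest exponent, and put $\xi=\deg X$, $p=\deg\beta$ and $q=\deg\gamma$. Then $p<0<q$ and $p+q=|\varepsilon|$. The derivative of an exponential sum has no constant term, so $\xi+p$ and $\xi+q$ are nonzero by (19). Moreover, either $\deg A=\xi+p$ or $\deg A=0>\xi+p$. Likewise, either $\deg B=\xi+q$ or $\deg B=0>\xi+q$.

In all cases $\deg(\gamma A)\ge\xi+p+q>\xi$. The leading terms of $\beta B$ and $\gamma A$ must therefore cancel in (19), and
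$$p+\deg B=q+\deg A .$$
If $\deg A\ne\xi+p$, this equality gives $\deg B\ne\xi+q$. Both degrees are then zero and $p=q$, which is false. So $\deg A=\xi+p$ and $\deg B=\xi+q$. Cancellation of the leading coefficients now requires
$$\frac1{\xi+q}+\frac1{\xi+p}=0,\qquad\text{that is,}\qquad \xi=-\frac{p+q}{2}=-\frac{|\varepsilon|}{2}.$$

The same argument applies to the smallest exponents, with the comparisons of degrees reversed. There $p<0<q$ and $p+q=-|\varepsilon|$. So the smallest exponent of $X$ is $|\varepsilon|/2$, which exceeds its largest exponent. This contradiction completes Step 2.

### Step 3: A closed form forces an exponential sum

Suppose $p_\Delta$ has a closed form on a subinterval of $(0,\tau)$. By differentiation, this also covers the case that $\Pr(\Delta>t)$ has one.

On $(0,\tau)$ we have $H_1=H$ and $H_2=0$, so (14) gives
$$p_\Delta/\eta=G_1*k+F_2*(f_2-\varphi_2*f_1),\qquad k=f_1-f_2-(\varphi_1-\varphi_2)*f_1 .$$
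Both $k$ and the second summand are exponential polynomials. Hence $G_1*k$ has a closed form.

Take a monic constant-coefficient differential operator, of order $m$ say, that annihilates $k$. Apply it to $G_1*k$, using $(G_1*k)'=k(0)G_1+G_1*k'$ repeatedly. The result is a constant-coefficient operator of order $m-1$ applied to $G_1$, with leading coefficient $k(0)=\mu_1-\mu_2\ne0$. Such an equation is solved by exponentials and antiderivatives, so $G_1$ has a closed form.

Enlarge the defining tower by adjoining $K_0$, all conjugates at each algebraic step, and a full fundamental system at each differential step. This gives fields $K_0\subseteq K_1\subseteq\dots\subseteq K_N$ with $G_1\in K_N$. Each step is PV with a group of dimension at most $\dim\mathrm{GL}_3=9$. The field $K_0$ itself arises from $\mathbb C(\zeta)$ by two such steps, which adjoin $e^{\lambda w/2}$ and $e^{\mu_1w}$.

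Consider one such step $K\subseteq K'$, and assume $\mathrm{Gal}(EK/K)\supseteq\mathrm{Sp}_4$. By (F1) applied to $EK'/K$, restriction identifies $\mathrm{Gal}(EK'/K')$ with a closed normal subgroup of $\mathrm{Gal}(EK/K)$ of codimension at most $9$. Since $\dim\mathrm{Sp}_4=10$, this subgroup meets $\mathrm{Sp}_4$ in a normal subgroup of positive dimension. Proper closed normal subgroups of $\mathrm{Sp}_4$ are finite, so it contains $\mathrm{Sp}_4$.

By Step 2 and induction, $\mathrm{Gal}(EK_N/K_N)\supseteq\mathrm{Sp}_4$. This group fixes no nonzero vector. Hence (18) has no nonzero solution with entries in $K_N$.

Let $\boldsymbol\phi^*$ be the solution of the inhomogeneous system built from $G_1$. Its entries lie in $K_N$, because the equation for $U''$ can be solved for $V$. Suppose they lie in $K_i$ with $i\ge1$, and let $\sigma\in\mathrm{Gal}(K_i/K_{i-1})$. The forcing terms lie in $K_0$, so $\sigma\boldsymbol\phi^*-\boldsymbol\phi^*$ solves (18) and must vanish. By (F1), the entries lie in $K_{i-1}$.

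Descending the tower gives $G_1\in K_0$. Since $G_1$ is entire, (F3) shows that it is an exponential sum.

### Step 4: No exponential sum solves (16)

Write $G_j(w)=\sum_\alpha b_j(\alpha)e^{-\alpha w}$ on $(0,\tau)$, with finitely many nonzero coefficients. By (13), $b_1+b_2$ vanishes outside $\{0,a_1,a_2\}$, and $(b_1+b_2)(a_j)=-\lambda\kappa_j/a_j$. Comparing coefficients in (16) gives
$$\alpha(\alpha-\lambda)\,b_1(\alpha)=-\lambda\sum_{j=1}^2\mu_je^{-(a_j-\alpha)\tau}\,b_j(a_j-\alpha).\tag{20}$$

For $l\in\mathbb Z$, define $\alpha_{2l}=l\varepsilon$ and $\alpha_{2l+1}=a_1-l\varepsilon$. These numbers are distinct because $a_1/\varepsilon\notin\mathbb Z$. We have $(\alpha_{-1},\alpha_0,\alpha_1)=(a_2,0,a_1)$, so $b_2(\alpha_i)=-b_1(\alpha_i)$ for $|i|\ge2$. At $\alpha=\alpha_i$, the right side of (20) involves

- $b_1(\alpha_{i+1})$ and $b_2(\alpha_{i-1})$ if $i$ is even;
- $b_1(\alpha_{i-1})$ and $b_2(\alpha_{i+1})$ if $i$ is odd.

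If the largest $i$ with $b_1(\alpha_i)\ne0$ satisfied $i\ge2$, then (20) at $\alpha_{i+1}$ would contain exactly one nonzero term. If the smallest such $i$ satisfied $i\le-1$, the same would happen at $\alpha_{i-1}$. Hence $b_1(\alpha_i)=0$ for $i\notin\{0,1\}$, and in particular $b_1(a_2)=0$.

Equation (20) at $\alpha_2$ now gives $b_2(a_1)=0$. Thus $b_j(a_j)=-\lambda\kappa_j/a_j$ for both $j$. Finally, (20) at $\alpha=0$ gives
$$\sum_{j=1}^2\frac{\mu_je^{-a_j\tau}\kappa_j}{a_j}=0 .$$
This is impossible, since $\kappa_j\ge0$ and $\kappa_1+\kappa_2=1$. ∎

## Appendix D: Proof of Theorem 4

Put $d_k=f_k-f_{k+1}$ for $k<J$, and $d_J=f_J$. Summation by parts in (12) gives
$$\big(e^{\lambda w}F_i'(w)\big)'=-\lambda\sum_{k=1}^Jd_k(w)\,F_k(\tau_{i+1}-w)\qquad(i<J,\ w>0,\ w\ne\tau_{i+1}).\tag{21}$$
Let $\Gamma_r$ be the finite set of points of depth at most $r$.

**Regularity.** We claim that every $F_i$ is $C^{2r+1}$ on $\mathbb R\setminus\Gamma_r$. For $r=0$ this follows from (12), and $F_J$ is smooth away from $0$ by (13). If $w>0$ and $w\notin\Gamma_{r+1}$, then $\tau_{i+1}-w\notin\Gamma_r$. Equation (21) then gains two derivatives, which completes the induction.

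**Jumps.** We next show that, at a point $u$ of depth $r$, each $F_i^{(2r)}$ has one-sided limits. Denote its jump by $\delta_i(u)$. At depth zero, $\delta_i(0)=F_i(0)$. For $u>0$ we have $\delta_J(u)=0$.

Let $u$ have depth $r+1$, let $i<J$, and put $v=\tau_{i+1}-u$. Either $v<0$, or $v\in\Gamma$ has depth at least $r$. Unless its depth is exactly $r$, the right side of (21) is $C^{2r+1}$ near $u$, and $\delta_i(u)=0$.

If $v$ has depth $r$, differentiate (21) $2r$ times on both sides of $u$. By the regularity claim, only the highest derivatives can jump. Reflection reverses the sign of a jump, so
$$\delta_i(u)=\lambda e^{-\lambda u}\sum_{k=1}^Jd_k(u)\,\delta_k(v).\tag{22}$$

At $u=\tau_{i+1}$, this gives $\delta_i(u)=\lambda e^{-\lambda u}\sum_jf_j(u)G_j(0)$. This is positive, since $\sum_jG_j(0)=F_J(0)>0$ by (13).

Now assume $\mu_J\tau\le1$. The function $\mu\mapsto\mu e^{-\mu u}$ is strictly increasing on $(0,1/u]$, so $d_k(u)<0$ for $k<J$ and $0<u\le\tau$. Every point of depth $r+1$ is the reflection of a point of depth $r$. Induction using (22) therefore shows that, at every point $u$ of depth $r\ge1$,
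$$(-1)^{r-1}\big(\delta_1(u),\dots,\delta_{J-1}(u)\big)\ \text{ is nonnegative and nonzero.}\tag{23}$$

**Transfer to the density.** Convolution with an exponential sum raises local differentiability by one. Convolution with $\varphi_j$ raises it by two, because $\varphi_j(0)=0$. We also use the identity $(Y*f_j)'=\mu_j(Y-Y*f_j)$.

Near a positive point outside the closure of $\Gamma$, all $G_j$ and $H_j$ are smooth. So is $p_\Delta$, by (14).

Let $u$ have depth $r\ge2$, so that $u$ is not a threshold. Near $u$, the $G_j$ are $C^{2r-1}$, the $H_j$ are $C^{2r+1}$, and the $H_j*f_j$ are $C^{2r+2}$. By (14), with $\delta_0=0$, the jump of $p_\Delta^{(2r+1)}/\eta$ at $u$ is
$$\sum_{j=1}^J\mu_j\big(\delta_j(u)-\delta_{j-1}(u)\big)=\sum_{k=1}^{J-1}(\mu_k-\mu_{k+1})\,\delta_k(u).\tag{24}$$
This is nonzero by (23).

Let $u=\tau_{i+1}$. The functions $G_j*f_j$ are $C^2$ near $u$, while $H_i'$ and $H_{i+1}'$ jump by $-H'(u)$ and $H'(u)$. Hence $p_\Delta''$ jumps by $\eta(\mu_i-\mu_{i+1})H'(u)$. This is nonzero without any bound on $\mu_J\tau$, because $H'(u)\ge\sum_jG_j(0)\varphi_j(u)>0$.

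The set of points near which a function is smooth is open. Smoothness therefore also fails at the positive limit points of $\Gamma$, which proves (a).

**Other time scales.** Keep the thresholds fixed and multiply all rates by $\rho$. Let $Y$ be the service time. If an arrival occurs during the service, let $Z$ be the time from the last such arrival to the completion. Otherwise, let $Z$ be the time from the start to the first arrival. Then $Z$ is exponential with rate $\rho\lambda$ and independent of $Y$.

The next packet has age $Z\,1_{\{Z<Y\}}$, and its server is chosen according to $W+\max\{Y,Z\}$. Thus the kernel $P_\rho$ is the image of the density $\rho^2\lambda\mu_je^{-\rho(\mu_jy+\lambda z)}$ under a map that does not depend on $\rho$. It is therefore holomorphic on $\mathrm{Re}\,\rho>0$ in the total variation operator norm.

Fix $\rho_0>0$. On the event $Z>\max\{Y,\tau\}$, the next state is $o=(W=0,\text{ server }J)$. So $P_{\rho_0}(\cdot,\{o\})\ge c$ for some $c>0$. Let $\pi_o$ be the point mass at $o$, and put $\tilde P_\rho(\cdot,S)=P_\rho(\cdot,S)-c\,\pi_o(S)$. This kernel has norm less than one for $\rho$ near $\rho_0$, and the stationary distribution equals $c\,\pi_o(I-\tilde P_\rho)^{-1}$. Hence each $G_j(0)$ is real-analytic in $\rho>0$.

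By (22), for each fixed $u$ of depth at least two, the quantity (24) is then real-analytic in $\rho$. By (a), it is nonzero for $\rho\le1/(\mu_J\tau)$, so it has at most countably many zeros. Since $\Gamma$ is countable, (b) follows. ∎
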